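\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\Vxi}{\mathrm{V}_{\xi}}
\newcommand{\xtar}{x_{\mathrm{target}}}
\newcommand{\one}{\mathbf{1}}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{mainresult}{Main Result}

\title[Graphon Control without a Variation Bound]{Optimal Graphon Control without a Variation Bound: Existence and Sharp Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a continuum of agents with scalar states whose interaction kernel is chosen by a controller. Miller and Su obtained optimal kernels under a prescribed bound on the variation in the receiver label. We show that an optimal kernel exists without this bound, for every Lipschitz interaction and every square-integrable initial datum. With or without the bound, the $N$-agent optimal values converge in a single limit. For data of bounded variation the error is $O(1/N)$, and this order is sharp. For a positive control penalty, an interaction with bounded Lipschitz derivative, and bounded piecewise monotone data, we construct an unconstrained optimal kernel of bounded variation. If the datum is also Lipschitz and the rows of this kernel stay uniformly away from bang-bang, the error is $O(1/N^2)$, provided the variation bound is large or absent.
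\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Consider agents labelled by $I=[0,1]$, whose real-valued states evolve on a time interval $[0,T]$ according to
\begin{equation}\label{eq:dyn}
\partial_t x(t,\xi)=\int_I w(t,\xi,\zeta)\,\phi\bigl(x(t,\zeta)-x(t,\xi)\bigr)\,d\zeta,
\qquad x(0,\cdot)=x_0 .
\end{equation}
The graphon $w(t,\xi,\zeta)$ is the weight that the receiver $\xi$ gives to the sender $\zeta$. No symmetry is required of it. The interaction function $\phi$ determines the model. Examples are linear consensus $\phi(z)=z$, Kuramoto oscillators $\phi(z)=\sin z$, and bounded-confidence models, where $\phi$ has compact support.

\subsection{Continuum limits and compactness}

For a prescribed kernel, \eqref{eq:dyn} is the limit of the corresponding dynamics on large finite networks \cite{Med}. Kernels produced by an optimization are harder to handle, because a priori they converge only weakly. One then needs strong convergence of the states to pass to the limit, and the equation does not smooth in $\xi$. This compactness can be obtained by restricting the admissible kernels. We obtain it instead by renaming the agents as time goes on.

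\subsection{The control problem}

We study the problem posed by Miller and Su \cite{MS}. The controller selects $w$, subject to $0\le w\le\Lambda$ and $\int_I w\,d\zeta=1$, so as to minimize
\begin{equation}\label{eq:cost}
J[x,w]=\int_0^T\Bigl(\Var(x(t))+\beta\|w(t)\|_{L^2(I^2)}^2\Bigr)dt+\gamma\,|\overline{x}(T)-\xtar|^2 .
\end{equation}
Here $\overline x$ and $\Var(x)$ are the mean and variance over $I$, and $\Lambda>1$, $\beta,\gamma\ge0$ and $\xtar\in\Rbb$ are given. One may further require that $\xi\mapsto w(t,\xi,\cdot)\in L^2(I)$ have variation at most $R$. We write $A^R$ for the optimal value and $A^R_N$ for its $N$-agent counterpart. The choice $R=\infty$ means that no variation bound is imposed.

\subsection{Related work and contribution}

The closest result is \cite[Theorem 4.14]{MS}, which assumes that $R<\infty$ and that $\phi$ is bounded and Lipschitz. It gives an optimal pair, convergence of the values in an iterated dyadic limit without a rate, and convergence of suitably chosen discrete optimizers, with the controls converging weakly. The lack of compactness at $R=\infty$ is pointed out in \cite[Remark 4.7]{MS}. By \cite[Remark 4.16]{MS}, $A^R\downarrow A^\infty$, which leaves open whether $A^\infty$ is attained.

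Djete \cite{Dj} treats controlled interactions with nondegenerate noise, and proves existence of relaxed optimizers and convergence of values. For deterministic systems with one control per agent, Cavagnari, Lisini, Orrieri and Savar\'e \cite{CLOS} prove convergence of values. They also show that optimizers with prescribed labels can fail to exist, even under convexity assumptions on the control. Rates are known when agents control their own drift. Without idiosyncratic noise, Cecchin, Daudin, Jackson and Martini \cite{CDJM} obtain $O(N^{-1/2})$ in dimension one, and give an example with a gap of order at least $1/N$. Munoz \cite{Mu} finds the optimal exponents in the presence of noise. Bonnet and Rossi \cite{BR} prove Lipschitz regularity of optimal feedbacks under a coercivity condition. In these last four works the control is not an interaction kernel.

Our results are Theorems \ref{thm:main} and \ref{thm:second} and Proposition \ref{prop:sharp}. In the summary below, the $N$ agents start from the cell averages of $x_0$.

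\begin{mainresult}
Let $\phi$ be globally Lipschitz, possibly unbounded, let $x_0\in L^2(I)$, and fix $R\in[0,\infty]$.
\begin{enumerate}[(i)]
\item An optimal pair exists. In particular, it exists with no variation bound.
\item The $N$-agent values converge to $A^R(x_0)$ as $N\to\infty$ through all integers. If $x_0$ has bounded variation, the error is $O(1/N)$. This order cannot be improved in general, even for smooth $\phi$ and $\beta>0$.
\item Every sequence of $N$-agent optimal pairs has a subsequence converging to a continuum optimal pair. When $R=\infty$, the agents are sorted first, and the limit starts from the nondecreasing rearrangement of $x_0$. The states converge in $C([0,T];L^2)$. The controls converge weakly in $L^2$, and strongly if $\beta>0$.
\item Suppose that $\beta>0$, that $\phi'$ is Lipschitz, and that $x_0$ is bounded and piecewise monotone. Then $A^R(x_0)=A^\infty(x_0)$ for all large $R$. If moreover $x_0$ is Lipschitz and the non-saturation condition \eqref{eq:slack} holds, the error in (ii) is $O(1/N^2)$ for all large $R$, including $R=\infty$.
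\end{enumerate}
\end{mainresult}

The basic observation is that sorting the agents at each instant, and permuting the rows and columns of the kernel accordingly, preserves both the equation and the cost. Ordered trajectories are a familiar tool in one-dimensional variational problems; see \cite{GNT,CC}. We return to the original labels by a theorem of Ryff \cite{Ryff}. The use of cell averages as competitors, the passage to the limit in Lemma \ref{lem:closure}, and the splitting in Lemma \ref{lem:osc} follow \cite{MS}. Part (iv) combines the usual adjoint method with stratified sampling \cite{Haber}.

Section \ref{sec:setting} fixes notation, and Section \ref{sec:finite} constructs ordered optimizers for finitely many agents. Section \ref{sec:infinite} proves (i)--(iii), and Section \ref{sec:second} proves (iv). The appendix contains the example showing sharpness in (ii).

\section{Setting and Notations}\label{sec:setting}

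Throughout, $\phi$ has Lipschitz constant $L$. We write $\|\cdot\|_r$ for $L^r$ norms and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(I)$ or $L^2(I^2)$. Constants $C$ may depend on $T,\Lambda,\phi,\gamma,\xtar$ and on the stated bounds for the initial data. They never depend on $N$ or $R$.

\subsection{The Graph-Limit Dynamics}

A \emph{control} is a measurable function $w:[0,T]\times I^2\to[0,\Lambda]$ with $\int_Iw(t,\xi,\zeta)\,d\zeta=1$ for a.e.\ $(t,\xi)$. Put
\[
F(x,w)(\xi)=\int_Iw(\xi,\zeta)\,\phi\bigl(x(\zeta)-x(\xi)\bigr)\,d\zeta .
\]
A solution of \eqref{eq:dyn} is an absolutely continuous curve in $L^2(I)$ with $\partial_tx=F(x,w)$ for a.e.\ $t$. By Fubini's theorem, we may assume that $x(\cdot,\xi)$ is absolutely continuous and satisfies the equation for a.e.\ $\xi$.

\begin{lemma}\label{lem:basic}
For every control $w$ and every $x_0\in L^2(I)$, equation \eqref{eq:dyn} has a unique solution. Almost everywhere,
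\begin{equation}\label{eq:apriori}
\sup_t|x(t,\xi)|\le C\bigl(1+\|x_0\|_1+|x_0(\xi)|\bigr),\qquad \|\partial_tx(t)\|_2\le C(1+\|x_0\|_2).
\end{equation}
If $\partial_tz=F(z,w)+g$ and $x,z$ are bounded in $L^r(I)$, where $r\in\{1,2,\infty\}$, then
\begin{equation}\label{eq:stab}
\sup_t\|x(t)-z(t)\|_r\le C\Bigl(\|x(0)-z(0)\|_r+\int_0^T\|g(t)\|_r\,dt\Bigr).
\end{equation}
The constants are independent of $w$ and of the data.
\end{lemma}

\begin{proof}
The constraints on $w$ give $F(0,w)=\phi(0)$ and
\begin{equation}\label{eq:Flip}
|F(x,w)(\xi)-F(z,w)(\xi)|\le L|x(\xi)-z(\xi)|+L\Lambda\|x-z\|_1 .
\end{equation}
So $F(\cdot,w)$ is $L(1+\Lambda)$-Lipschitz on each $L^r(I)$. Picard iteration gives the solution. Gr\"onwall's inequality gives \eqref{eq:stab} and $\|x(t)\|_r\le C(1+\|x_0\|_r)$ for $r=1,2$. The bounds \eqref{eq:apriori} follow from \eqref{eq:Flip} with $z=0$ and Gr\"onwall's inequality at fixed $\xi$.
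\end{proof}

\subsection{Admissible Pairs and Relabelling}

For a function $f$ on $I$ with values in $\Rbb$ or $L^2(I)$, let
\begin{equation}\label{eq:V}
\V(f)=\sup_{0<s<1}\frac1s\int_0^{1-s}\|f(\xi+s)-f(\xi)\|\,d\xi .
\end{equation}
This equals the essential variation of $f$ \cite[Lemma 2.6]{MS}. For a step function it is the sum of the norms of the jumps, and for a monotone function it is at most $2\|f\|_\infty$. The variation of $\xi\mapsto w(\xi,\cdot)\in L^2(I)$ is denoted by $\Vxi(w)$.

For $R\in[0,\infty]$, a pair $(x,w)$ is \emph{$R$-admissible} if $w$ is a control, $\Vxi(w(t))\le R$ for a.e.\ $t$, and $\partial_tx=F(x,w)$. The value $A^R(x_0)$ is the infimum of $J$ over such pairs with $x(0)=x_0$. The control $w\equiv1$ is always available.

Let $f^\sharp$ be the nondecreasing function on $I$ with the same distribution as $f\in L^2(I)$. We use two classical facts. First, $\|f^\sharp-g^\sharp\|_r\le\|f-g\|_r$ for $r=1,2$ \cite[Chapter 2]{San}. Second, $f=f^\sharp\circ\sigma$ a.e.\ for some measure-preserving map $\sigma:I\to I$, which need not be invertible \cite{Ryff}. The \emph{pull-back} of a pair by a measure-preserving $\sigma$ is
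\[
x^\sigma(t,\xi)=x(t,\sigma(\xi)),\qquad w^\sigma(t,\xi,\zeta)=w(t,\sigma(\xi),\sigma(\zeta)).
\]
Composition with $\sigma$ preserves integrals and null sets. Hence the pull-back of an $\infty$-admissible pair is $\infty$-admissible and has the same cost.

\subsection{The Finite Agent System}

For any integer $N\ge1$, let $I_i=[\frac{i-1}N,\frac iN)$, and let $\mathcal S_N$ be the space of functions that are constant on each $I_i$. The operator $P_N$ averages states over the cells $I_i$ and kernels over the cells $I_i\times I_j$. It is a contraction on every $L^r$, and it converges strongly to the identity on $L^1$ and $L^2$.

An \emph{$N$-agent pair} is an admissible pair with $x(0)\in\mathcal S_N$ and $w=P_Nw$. Its state stays in $\mathcal S_N$, and the cell values solve
\[
\dot x_i=\frac1N\sum_{j=1}^Nw_{ij}\,\phi(x_j-x_i).
\]
For $y\in\mathcal S_N$, let $A_N^R(y)$ be the infimum of $J$ over $R$-admissible $N$-agent pairs starting from $y$. Clearly $A^R(y)\le A_N^R(y)$.

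Let $(r,r')$ be $(2,2)$ or $(1,\infty)$. Since $|\Var(x)-\Var(z)|\le2\|x+z\|_{r'}\|x-z\|_r$, curves bounded in $L^{r'}$ satisfy
\begin{equation}\label{eq:Jlip}
|J[x,w]-J[z,w]|\le C\sup_t\|x(t)-z(t)\|_r .
\end{equation}
Running one control from two data and applying Lemma \ref{lem:basic}, we get
\begin{equation}\label{eq:Alip}
|A^R(y)-A^R(y')|\le C\|y-y'\|_r
\end{equation}
for data bounded in $L^{r'}$. The same bound holds for $A_N^R$ on $\mathcal S_N$.

If $w$ is a control, so is $P_Nw$. As in \cite[Lemma 4.3]{MS}, Jensen's inequality gives
\begin{equation}\label{eq:PV}
\Vxi(P_Nw)\le N\int_0^{1-1/N}\|w(\xi+\tfrac1N,\cdot)-w(\xi,\cdot)\|_2\,d\xi\le\Vxi(w).
\end{equation}
Finally, we measure oscillation inside the cells by
\[
\Omega_N(f)=N\sum_{i=1}^N\iint_{I_i\times I_i}\|f(\xi)-f(\xi')\|\,d\xi\,d\xi' .
\]
By \eqref{eq:V}, $\Omega_N(f)\le2N\int_0^{1/N}s\V(f)\,ds$. Thus
\begin{equation}\label{eq:Omega}
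\Omega_N(f)\le\frac{\V(f)}N,\qquad \|f-P_Nf\|_1\le\Omega_N(f)\le2\|f-P_Nf\|_1 ,
\end{equation}
where the last two inequalities, used only for scalar $f$, follow from the triangle inequality.

\section{Ordered Optimal Controls: The Finite Agent Problem}\label{sec:finite}

We start with a closure property that will be used for both finitely and infinitely many agents.

\begin{lemma}\label{lem:closure}
Let $(x_n,w_n)$ be $R$-admissible pairs such that $\{x_n(t)\}_n$ is precompact in $L^2(I)$ for every $t$. Along a subsequence, $x_n\to x$ in $C([0,T];L^2(I))$ and $w_n\rightharpoonup w$ in $L^2([0,T]\times I^2)$, where $(x,w)$ is $R$-admissible and $J[x,w]\le\liminf J[x_n,w_n]$. If $\beta>0$ and $J[x_n,w_n]\to J[x,w]$, then $w_n\to w$ strongly.
\end{lemma}

\begin{proof}
The states are equi-Lipschitz in time by \eqref{eq:apriori}, so the Arzel\`a--Ascoli theorem applies. By \eqref{eq:V}, $\Vxi$ is a supremum of continuous seminorms on $L^2(I^2)$. The controls with $\Vxi(w(t))\le R$ a.e.\ therefore form a bounded, closed, convex subset of $L^2([0,T]\times I^2)$, which is weakly compact. This gives the subsequence.

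The functions $\phi(x_n(t,\zeta)-x_n(t,\xi))$ converge strongly in $L^2([0,T]\times I^2)$. We may thus pass to the limit in the integral form of \eqref{eq:dyn}, tested against a bounded function of $\xi$. The terms of $J$ that involve the state converge, and the remaining term is weakly lower semicontinuous. If $\beta>0$ and $J[x_n,w_n]\to J[x,w]$, then $\|w_n\|_2\to\|w\|_2$, so the convergence is strong.
\end{proof}

The next lemma shows that, without a variation bound, nothing is gained by letting agents overtake one another.

\begin{lemma}\label{lem:sort}
Let $(x,w)$ be an $N$-agent pair. There is an $\infty$-admissible $N$-agent pair $(z,u)$ with $z(t)=x(t)^\sharp$ for all $t$ and $J[z,u]=J[x,w]$.
\end{lemma}

We call $(z,u)$ the \emph{sorted pair}.

\begin{proof}
Let $\pi_t$ be the lexicographically first permutation $\pi$ with $x_{\pi(1)}(t)\le\dots\le x_{\pi(N)}(t)$. For each $\pi$ these inequalities hold on a closed set of times, so $t\mapsto\pi_t$ is Borel. Define
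\[
z_k(t)=x_{\pi_t(k)}(t),\qquad u_{kl}(t)=w_{\pi_t(k)\pi_t(l)}(t).
\]
Then $u$ is a control. Order statistics are Lipschitz functions on $\Rbb^N$, so each $z_k$ is Lipschitz in $t$. Two Lipschitz functions have the same derivative a.e.\ on the set where they agree. Applying this to $z_k$ and $x_i$ on $\{t:\pi_t(k)=i\}$, for each $i$, we find that for a.e.\ $t$
\[
\dot z_k(t)=\frac1N\sum_jw_{\pi_t(k)j}\,\phi(x_j-x_{\pi_t(k)})=\frac1N\sum_lu_{kl}\,\phi(z_l-z_k).
\]
The mean, the variance and the norm of the kernel are invariant under permutations, so the costs agree.
\end{proof}

\begin{corollary}\label{cor:finite}
For $R\in[0,\infty]$ and $y\in\mathcal S_N$, the value $A_N^R(y)$ is attained. Moreover $A_N^\infty(y)=A_N^\infty(y^\sharp)$, and the latter value is attained by a pair whose state is nondecreasing in $\xi$ at every time.
\end{corollary}

\begin{proof}
Bounded subsets of $\mathcal S_N$ are precompact, and the condition $w=P_Nw$ is weakly closed. So Lemma \ref{lem:closure}, applied to a minimizing sequence, gives attainment (see also \cite[Theorem 3.1]{MS}). The data $y$ and $y^\sharp$ differ by a permutation of the cells, and pulling back by it and by its inverse shows that the values agree. The last claim follows from Lemma \ref{lem:sort}.
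\end{proof}

\section{Graphon Control for Infinite Agents}\label{sec:infinite}

We first bound the loss caused by averaging a control over the grid. The bound involves only the regularity of the state. This matters because sorting makes the state monotone but gives no information on the variation of the kernel.

\begin{lemma}\label{lem:proj}
Let $(r,r')$ be $(2,2)$ or $(1,\infty)$, and let $(x,w)$ be $R$-admissible with $\|x(0)\|_{r'}\le B$. Then
\[
A_N^R(P_Nx(0))\le J[x,w]+C\sup_t\|x(t)-P_Nx(t)\|_r .
\]
\end{lemma}

\begin{proof}
Call the supremum $\varepsilon$. The function $\phi(P_Nx(\zeta)-P_Nx(\xi))$ is constant on each $I_i\times I_j$, so $P_NF(P_Nx,w)=F(P_Nx,P_Nw)$. Consequently
\[
\partial_tP_Nx=F(P_Nx,P_Nw)+P_N\bigl[F(x,w)-F(P_Nx,w)\bigr],
\]
and the last term has $L^r$ norm at most $C\varepsilon$ by \eqref{eq:Flip}. Let $z$ be the solution with control $P_Nw$ and datum $P_Nx(0)$. By \eqref{eq:stab}, $\|z(t)-P_Nx(t)\|_r\le C\varepsilon$, and hence $\|z(t)-x(t)\|_r\le C\varepsilon$. The $N$-agent pair $(z,P_Nw)$ is $R$-admissible by \eqref{eq:PV}. Since $\|P_Nw\|_2\le\|w\|_2$, the claim follows from \eqref{eq:Jlip}.
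\end{proof}

For finite $R$, the oscillation of the state inside the cells is controlled by that of the kernel.

\begin{lemma}\label{lem:osc}
If $R<\infty$ and $(x,w)$ is $R$-admissible with $\|x(0)\|_\infty\le B$, then
\[
\sup_t\Omega_N(x(t))\le C\bigl(\Omega_N(x(0))+R/N\bigr).
\]
\end{lemma}

\begin{proof}
The state is bounded by \eqref{eq:apriori}. Compare the equations at $\xi$ and $\xi'$ by changing first the argument of $\phi$ and then the row of $w$. This gives
\[
|\partial_tx(t,\xi)-\partial_tx(t,\xi')|\le L|x(t,\xi)-x(t,\xi')|+C\|w(t,\xi,\cdot)-w(t,\xi',\cdot)\|_2 .
\]
Integrating in time and over the cells, and using \eqref{eq:Omega}, we obtain
\[
\Omega_N(x(t))\le\Omega_N(x(0))+L\int_0^t\Omega_N(x(s))\,ds+CTR/N.
\]
Gr\"onwall's inequality finishes the proof.
\end{proof}

We now have two sources of compactness. Neither requires $\phi$ or the data to be bounded.

\begin{lemma}\label{lem:compact}
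Let $(x_n,w_n)$ be $R$-admissible pairs with $x_n(0)\to x_0$ in $L^2(I)$. Suppose that either $R<\infty$ or every $x_n(t)$ is nondecreasing. Then $\{x_n(t)\}_n$ is precompact in $L^2(I)$ for every $t$.
\end{lemma}

\begin{proof}
Suppose the states are nondecreasing. They are bounded in $L^2$, hence uniformly bounded on compact subsets of $(0,1)$. By Helly's theorem, every subsequence of $x_n(t)$ has a further subsequence converging a.e. By \eqref{eq:apriori}, $|x_n(t)|^2\le C(1+|x_n(0)|^2)$, and the right side converges in $L^1$. Vitali's theorem then gives convergence in $L^2$.

Suppose $R<\infty$. Given $\varepsilon>0$, choose a bounded $z_0$ with $\|z_0-x_0\|_2\le\varepsilon$, and let $z_n$ be the solution with control $w_n$ and datum $z_0$. The $z_n$ are uniformly bounded. By Lemma \ref{lem:osc} and \eqref{eq:Omega},
\[
\sup_n\|z_n(t)-P_Mz_n(t)\|_2^2\le C_{z_0}\bigl(\|z_0-P_Mz_0\|_1+R/M\bigr)\longrightarrow0\qquad(M\to\infty).
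\]
Since $\mathcal S_M$ is finite-dimensional, $\{z_n(t)\}_n$ is totally bounded. By \eqref{eq:stab}, $\|x_n(t)-z_n(t)\|_2\le C\varepsilon$ for all large $n$, with $C$ independent of $z_0$. So $\{x_n(t)\}_n$ is totally bounded as well.
\end{proof}

These lemmas yield the main theorem.

\begin{theorem}\label{thm:main}
Let $\phi$ be globally Lipschitz, $x_0\in L^2(I)$ and $R\in[0,\infty]$. Let $y_N\in\mathcal S_N$ converge to $x_0$ in $L^2(I)$.
\begin{enumerate}[(i)]
\item \emph{(Existence.)} The value $A^R(x_0)$ is attained. When $R=\infty$, the datum $x_0^\sharp$ has an optimal pair whose state is nondecreasing in $\xi$ at every time. Its pull-back by any measure-preserving $\sigma$ with $x_0=x_0^\sharp\circ\sigma$ is optimal for $x_0$.
\item \emph{(Convergence of optimal values.)} We have $A_N^R(y_N)\to A^R(x_0)$. If $y\in\mathcal S_N$ and $\|x_0\|_\infty,\|y\|_\infty\le B$, then
\begin{align}
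|A_N^R(y)-A^R(x_0)|&\le C\bigl(\|y-x_0\|_1+R/N\bigr)\qquad(R<\infty),\label{eq:rateR}\\
|A_N^\infty(y)-A^\infty(x_0)|&\le C\bigl(\|y^\sharp-x_0^\sharp\|_1+1/N\bigr).\label{eq:rateinf}
\end{align}
In particular, $A_N^R(P_Nx_0)-A^R(x_0)=O(1/N)$ whenever $\V(x_0)<\infty$.
\item \emph{(Convergence of optimal pairs.)} Let $(x_N,w_N)$ be $R$-admissible $N$-agent pairs starting from $y_N$, with $J[x_N,w_N]-A_N^R(y_N)\to0$. If $R=\infty$, replace them by their sorted pairs. Then every subsequence has a further subsequence along which
\[
x_N\to x^\star\ \text{ in }C([0,T];L^2(I)),\qquad w_N\rightharpoonup w^\star\ \text{ in }L^2([0,T]\times I^2).
\]
The limit is an optimal pair for $x_0$ if $R<\infty$, and for $x_0^\sharp$ if $R=\infty$. If $\beta>0$, the controls converge strongly.
\end{enumerate}
\end{theorem}

\begin{proof}
We first prove convergence of the values. Let $(x,w)$ be any $R$-admissible pair starting from $x_0$. The set $\{x(t):t\in[0,T]\}$ is compact in $L^2$, so $\sup_t\|x(t)-P_Nx(t)\|_2\to0$. Lemma \ref{lem:proj} and \eqref{eq:Alip}, both with $r=2$, give $\limsup A_N^R(y_N)\le J[x,w]$. On the other hand, $A_N^R(y_N)\ge A^R(y_N)\to A^R(x_0)$. Hence $A_N^R(y_N)\to A^R(x_0)$.

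This also applies to $y_N^\sharp\to x_0^\sharp$. By Corollary \ref{cor:finite},
\begin{equation}\label{eq:law}
A^\infty(x_0)=\lim_NA_N^\infty(y_N)=\lim_NA_N^\infty(y_N^\sharp)=A^\infty(x_0^\sharp).
\end{equation}

Next we prove (iii). The costs of the pairs tend to $A^R(x_0)$, and sorting does not change them. Lemmas \ref{lem:compact} and \ref{lem:closure} give a subsequence converging to an $R$-admissible pair with $J[x^\star,w^\star]\le A^R(x_0)$. This pair starts from $x_0$ if $R<\infty$, and from $x_0^\sharp$ if $R=\infty$. Using \eqref{eq:law} in the second case, we see that it is optimal. In particular the costs converge to $J[x^\star,w^\star]$, which gives strong convergence when $\beta>0$.

For (i), apply (iii) to the optimal pairs of Corollary \ref{cor:finite}. When $R=\infty$, each $x^\star(t)$ is a limit of nondecreasing functions, so it is nondecreasing. A map $\sigma$ as in the statement exists by Ryff's theorem. The pull-back starts from $x_0$ and has cost $A^\infty(x_0^\sharp)$, so it is optimal by \eqref{eq:law}.

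It remains to prove the rates. Let $R<\infty$, and let $(x,w)$ be a continuum optimal pair for the datum $y$. Since $\Omega_N(y)=0$, Lemma \ref{lem:osc} gives $\|x(t)-P_Nx(t)\|_1\le CR/N$. Lemma \ref{lem:proj} with $r=1$ yields
\[
0\le A_N^R(y)-A^R(y)\le CR/N,
\]
and \eqref{eq:rateR} follows from \eqref{eq:Alip}. For $R=\infty$, let $(x,w)$ be an optimal pair for $y^\sharp$ with nondecreasing states. Then $\V(x(t))\le2\|x(t)\|_\infty\le C$, so $\|x(t)-P_Nx(t)\|_1\le C/N$ by \eqref{eq:Omega}. Hence
\[
0\le A_N^\infty(y^\sharp)-A^\infty(y^\sharp)\le C/N .
\]
Corollary \ref{cor:finite}, \eqref{eq:Alip} and \eqref{eq:law} now give \eqref{eq:rateinf}. The last claim of (ii) follows from $\|P_Nx_0-x_0\|_1\le\V(x_0)/N$ and the contractivity of rearrangement.
\end{proof}

The theorem also gives a rate for the limit $R\to\infty$ of \cite[Remark 4.16]{MS}.

\begin{corollary}
If $\|x_0\|_\infty+\V(x_0)\le B$, then $0\le A^R(x_0)-A^\infty(x_0)\le C/R$ for all $R>0$.
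\end{corollary}

\begin{proof}
The rows of a control are nonnegative and have squared $L^2$ norm at most $\Lambda$. So every $N$-agent control satisfies $\Vxi\le(N-1)\sqrt{2\Lambda}$, and $A_N^R=A_N^\infty$ for $N=1+\lfloor R/\sqrt{2\Lambda}\rfloor$. For this $N$, \eqref{eq:Alip} and \eqref{eq:rateinf} give
\[
A^R(x_0)\le A_N^R(P_Nx_0)+C/N=A_N^\infty(P_Nx_0)+C/N\le A^\infty(x_0)+C'/N .\qedhere
\]
\end{proof}

\section{Regularity and Second-Order Convergence}\label{sec:second}

In this section we assume that
\begin{equation}\label{eq:smooth}
\beta>0,\qquad \phi\in C^1\text{ with $\phi'$ bounded and Lipschitz},\qquad x_0\in L^\infty(I).
\end{equation}
Constants may now also depend on $\beta$ and $x_0$. The gradients of $\Var(x)+\beta\|w\|_2^2+\langle p,F(x,w)\rangle$ with respect to $x$ and $w$ are
\begin{align*}
G(x,p,w)(\xi)&=2(x(\xi)-\overline x)+\int_Ip(\zeta)\,w(\zeta,\xi)\,\phi'(x(\xi)-x(\zeta))\,d\zeta\\
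&\qquad-p(\xi)\int_Iw(\xi,\zeta)\,\phi'(x(\zeta)-x(\xi))\,d\zeta,\\
\Gamma(x,p,w)(\xi,\zeta)&=2\beta w(\xi,\zeta)+p(\xi)\,\phi(x(\zeta)-x(\xi)).
\end{align*}
We first expand the cost around a reference triple that need not solve any equation.

\begin{lemma}\label{lem:expand}
Let $X,Q$ be bounded functions on $[0,T]\times I$, uniformly Lipschitz in $t$, and let $W$ be a bounded function on $[0,T]\times I^2$. Let $(z,u)$ be an admissible pair with $z$ bounded. Put $\delta=z-X$ and $\rho=\|\delta\|_\infty+\|u-W\|_\infty$. Then
\begin{equation}\label{eq:expand}
\begin{aligned}
J[z,u]={}&J[X,W]+\int_0^T\langle Q,F(X,W)-\partial_tX\rangle\,dt\\
&+\int_0^T\langle\Gamma(X,Q,W),u-W\rangle\,dt+\langle Q(0),\delta(0)\rangle\\
&+\int_0^T\langle G(X,Q,W)+\partial_tQ,\delta\rangle\,dt\\
&+\bigl\langle2\gamma(\overline X(T)-\xtar)-Q(T),\delta(T)\bigr\rangle+O(\rho^2).
\end{aligned}
\end{equation}
The implied constant depends on $X,Q,W$ only through their suprema.
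\end{lemma}

\begin{proof}
Add $\int_0^T\langle Q,F(z,u)-\partial_tX-\partial_t\delta\rangle\,dt=0$ to $J[z,u]$. Expand $J$ and $F$ to first order at $(X,W)$. The remainders are $O(\rho^2)$ because $J$ is quadratic, $F$ is linear in the kernel, and $\phi'$ is bounded and Lipschitz. Finally, integrate $-\int_0^T\langle Q,\partial_t\delta\rangle\,dt$ by parts.
\end{proof}

The next lemma shows that an optimal pair depends on the labels only through the terminal states, and in a Lipschitz way. We write $[s]=\min(\max(s,0),\Lambda)$.

\begin{lemma}\label{lem:reg}
Assume \eqref{eq:smooth}, let $(x,w)$ be optimal for $R=\infty$, and put $x_T=x(T,\cdot)$. Let $p$ solve
\[
-\partial_tp=G(x,p,w),\qquad p(T)=2\gamma(\overline x(T)-\xtar).
\]
Then $p$ is bounded, and there is a bounded function $\lambda$ such that, after changing $w$ on a null set,
\begin{equation}\label{eq:formula}
w(t,\xi,\zeta)=\Bigl[\lambda(t,\xi)-\frac1{2\beta}\,p(t,\xi)\,\phi\bigl(x(t,\zeta)-x(t,\xi)\bigr)\Bigr].
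\end{equation}
Moreover $\|w-1\|_\infty\le C_0/\beta$, with $C_0$ independent of $\beta$. There is a set $I_0\subset I$ of full measure such that, for all $t$ and all labels in $I_0$,
\begin{align}
|x(t,\xi)-x(t,\xi')|+|p(t,\xi)-p(t,\xi')|&\le C|x_T(\xi)-x_T(\xi')|,\label{eq:regxp}\\
|w(t,\xi,\zeta)-w(t,\xi',\zeta)|+|w(t,\zeta,\xi)-w(t,\zeta,\xi')|&\le C|x_T(\xi)-x_T(\xi')|.\label{eq:regw}
\end{align}
\end{lemma}

\begin{proof}
The equation for $p$ is affine, and $|G(x,p,w)(\xi)|\le C+L|p(\xi)|+L\Lambda\|p\|_1$. As in Lemma \ref{lem:basic}, it has a unique solution, which is bounded independently of $\beta$.

Let $v$ be any control and let $u=w+\varepsilon(v-w)$ with $0<\varepsilon<1$. By \eqref{eq:stab}, the solution $z$ with control $u$ and datum $x_0$ satisfies $\|z-x\|_\infty\le C\varepsilon$. Lemma \ref{lem:expand} with $(X,Q,W)=(x,p,w)$ gives
\[
0\le J[z,u]-J[x,w]=\varepsilon\int_0^T\langle\Gamma(x,p,w),v-w\rangle\,dt+O(\varepsilon^2).
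\]
Put $f=-p(t,\xi)\phi(x(t,\zeta)-x(t,\xi))/(2\beta)$. We have shown that $\int_0^T\langle w-f,v-w\rangle\,dt\ge0$ for every control $v$. Thus $w$ is the $L^2$ projection of $f$ onto the convex set of controls.

To identify this projection, define the measurable function
\[
\lambda(t,\xi)=\min\Bigl\{s\in\Rbb:\int_I[s+f(t,\xi,\zeta)]\,d\zeta\ge1\Bigr\}.
\]
The integral is continuous and nondecreasing in $s$, and it ranges from $0$ to $\Lambda>1$. So $\tilde w=[\lambda+f]$ is a control. For every control $v$ we have $(\tilde w-f-\lambda)(v-\tilde w)\ge0$ pointwise, and $\int_I\lambda(v-\tilde w)\,d\zeta=0$. Hence $\tilde w$ is also the projection, which proves \eqref{eq:formula}.

By its definition, $\lambda(t,\xi)$ is a $1$-Lipschitz function of the row $f(t,\xi,\cdot)$ in the supremum norm, and it equals $1$ at the zero row. Therefore $|\lambda-1|\le\|f\|_\infty$ and $|w-1|\le2\|f\|_\infty\le C_0/\beta$.

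Choose $I_0$ of full measure such that, for $\xi\in I_0$, the functions $x(\cdot,\xi)$ and $p(\cdot,\xi)$ satisfy the uniform bounds and solve their equations with the representative \eqref{eq:formula}. Fix $\xi,\xi'\in I_0$ and let $d(t)$ be the left side of \eqref{eq:regxp}. By \eqref{eq:formula} and the Lipschitz property of $\lambda$, the left side of \eqref{eq:regw} is at most $Cd(t)$. Subtracting the equations for $x$ and $p$ at $\xi$ and $\xi'$ then gives $|d'|\le Cd$ a.e. Since $p(T)$ is constant, $d(T)=|x_T(\xi)-x_T(\xi')|$. Gr\"onwall's inequality, applied backward from $T$, proves \eqref{eq:regxp} and \eqref{eq:regw}.
\end{proof}

We call $x_0$ \emph{piecewise monotone} if $I$ splits into finitely many intervals on each of which $x_0$ is monotone.

\begin{theorem}\label{thm:second}
Assume \eqref{eq:smooth}, and let $x_0$ be piecewise monotone.
\begin{enumerate}[(i)]
\item \emph{(Bounded variation.)} The problem with $R=\infty$ has an optimal pair $(x,w)$ with $\V(x_T)<\infty$. Every such pair satisfies $\Vxi(w(t))\le C\V(x_T)$ for a.e.\ $t$. Consequently there is $R_0<\infty$ such that $A^R(x_0)=A^\infty(x_0)$ for all $R\ge R_0$.
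\item \emph{(Second-order rate.)} Suppose that one such pair satisfies, for some $\kappa>0$,
\begin{equation}\label{eq:slack}
\int_Iw(t,\xi,\zeta)\bigl(\Lambda-w(t,\xi,\zeta)\bigr)\,d\zeta\ge\kappa\qquad\text{for a.e. }(t,\xi).
\end{equation}
Then there are finite $C$ and $R_1$, depending also on $\kappa$ and $\V(x_T)$, such that
\[
|A_N^R(P_Nx_0)-A^R(x_0)|\le C\Bigl(\frac1N+\|x_0-P_Nx_0\|_\infty\Bigr)^2
\]
for all $N$ and all $R\in[R_1,\infty]$. For Lipschitz $x_0$ the right side is $O(N^{-2})$.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:slack} says that no row is close to taking only the values $0$ and $\Lambda$. It holds if $\|w\|_\infty<\Lambda$, and hence for all large $\beta$ by Lemma \ref{lem:reg}. The order $N^{-2}$ is exact already for $\phi=0$ and $x_0(\xi)=\xi$, where the error is $T/(12N^2)$.

\begin{proof}
\emph{(i)} Let $\tau$ be the measure-preserving involution that reflects each piece on which $x_0$ is nonincreasing and fixes the other pieces. Then $g=x_0\circ\tau$ is nondecreasing on each piece, and so is
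\[
\sigma(\xi)=|\{g<g(\xi)\}|+|\{\zeta\le\xi:g(\zeta)=g(\xi)\}| .
\]
This is Ryff's map for $g$: it preserves measure, and $g=g^\sharp\circ\sigma$ a.e.\ \cite{Ryff}. Thus $x_0=x_0^\sharp\circ\sigma\circ\tau$, with $\sigma\circ\tau$ monotone on each piece. The corresponding pull-back in Theorem \ref{thm:main}(i) has a bounded, piecewise monotone terminal state, so $\V(x_T)<\infty$. The bound on $\Vxi(w(t))$ follows from \eqref{eq:regw}. The pair is therefore $R$-admissible for $R\ge R_0:=C\V(x_T)$.

\medskip
\emph{(ii)} Put $h=\|x_0-P_Nx_0\|_\infty$ and $\eta=h+1/N$. The values are bounded uniformly in $N$ and $R$, so we may assume that $N$ is large.

\medskip
\noindent\textbf{Lower bound.} Let $(y,u)$ attain $A_N^R(P_Nx_0)$. Let $z$ be the solution with control $u$ and datum $x_0$, and put $\delta=z-y$. Then $\|\delta\|_\infty\le Ch$ by \eqref{eq:stab}, so
\[
\partial_t\delta(\xi)=\int_Iu(\xi,\zeta)\,\phi'(y(\zeta)-y(\xi))\bigl(\delta(\zeta)-\delta(\xi)\bigr)d\zeta+O(h^2).
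\]
The linear operator on the right has a kernel that is constant on cells, so it commutes with $P_N$. Since $P_N\delta(0)=0$, Gr\"onwall's inequality gives $\|P_N\delta\|_\infty\le Ch^2$. Hence $\overline z-\overline y=O(h^2)$ and
\[
\Var(z)-\Var(y)=2\langle y-\overline y,P_N\delta\rangle+\Var(\delta)=O(h^2).
\]
It follows that $A^R(x_0)\le J[z,u]\le A_N^R(P_Nx_0)+Ch^2$.

\medskip
\noindent\textbf{Sampling the labels.} Let $(x,w)$ be the pair in \eqref{eq:slack}, and take $p,\lambda,I_0$ from Lemma \ref{lem:reg}. After removing a null set from $I_0$, the pointwise variation of $x_T$ on $I_0$ is at most $\V(x_T)$. If $o_j$ is the oscillation of $x_T$ on $I_j\cap I_0$, then $\sum_jo_j\le\V(x_T)$. Choose independent points $\xi_j$, uniformly distributed on $I_j\cap I_0$.

Call a bounded function $\Psi$ on $I_0^2$ \emph{regular} if $|\Psi(\xi,\zeta)-\Psi(\xi,\zeta')|\le C|x_T(\zeta)-x_T(\zeta')|$. For regular $\Psi$ we have
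\begin{align}
\Bigl|\frac1N\sum_j\Psi(\xi,\xi_j)-\int_I\Psi(\xi,\zeta)\,d\zeta\Bigr|&\le\frac CN\qquad\text{for every }\xi\in I_0,\label{eq:quad1}\\
\Bigl|\mathbb E\,\frac1{N^2}\sum_{i,j}\Psi(\xi_i,\xi_j)-\iint_{I^2}\Psi\Bigr|&\le\frac C{N^2}.\label{eq:quad2}
\end{align}
Indeed, in \eqref{eq:quad1} the cell $I_j$ contributes an error of at most $Co_j/N$, for every sample. In \eqref{eq:quad2} the cells $I_i\times I_j$ with $i\ne j$ contribute no error, and $I_j\times I_j$ contributes at most $Co_j/N^2$. All functions to which we apply these bounds are regular, uniformly in $t$, by \eqref{eq:regxp} and \eqref{eq:regw}.

Let $X,Q,W$ be the step functions with values $x(t,\xi_i)$, $p(t,\xi_i)$ and $w(t,\xi_i,\xi_j)$. Applying \eqref{eq:quad1} to the integrands of $F$, of $G$ and of the mean gives
\begin{equation}\label{eq:resid}
\|F(X,W)-\partial_tX\|_\infty+\|G(X,Q,W)+\partial_tQ\|_\infty+|\overline X(T)-\overline x(T)|\le C/N .
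\end{equation}

\medskip
\noindent\textbf{Restoring the row sums.} Define
\[
\varepsilon_i=\frac1N\sum_jW_{ij}-1,\quad m_i=\frac1N\sum_jW_{ij}(\Lambda-W_{ij}),\quad u_{ij}=W_{ij}-\frac{\varepsilon_i}{m_i}W_{ij}(\Lambda-W_{ij}).
\]
By \eqref{eq:quad1} and \eqref{eq:slack}, almost surely $|\varepsilon_i|\le C/N$ and $m_i\ge\kappa/2$ for a.e.\ $t$. For large $N$ we have $\Lambda|\varepsilon_i|\le m_i$, so $|u_{ij}-W_{ij}|\le\min(W_{ij},\Lambda-W_{ij})$. Each row of $u$ has mean $1$. Thus $u$ is an $N$-agent control, and $\|u-W\|_\infty\le C/N$. By \eqref{eq:regw},
\[
\Vxi(u(t))\le\sum_{i<N}\max_j|u_{i+1,j}-u_{ij}|\le C\V(x_T)+C=:R_1 .
\]
Let $z$ be the solution with control $u$ and datum $P_Nx_0$, and now put $\delta=z-X$. Almost surely $\|\delta(0)\|_\infty\le h$, and $\partial_tX=F(X,u)+O(1/N)$ by \eqref{eq:resid}. So $\|\delta\|_\infty\le C\eta$ by \eqref{eq:stab}.

\medskip
\noindent\textbf{Upper bound.} We take expectations in \eqref{eq:expand}, where $\rho\le C\eta$. The last two lines are $O(\eta^2)$ by \eqref{eq:resid}.

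In the first line, the integrand in time is $N^{-2}\sum_{i,j}\Psi(\xi_i,\xi_j)$ with
\[
\Psi(\xi,\zeta)=\tfrac12(x(\xi)-x(\zeta))^2+\beta w(\xi,\zeta)^2+p(\xi)\bigl(w(\xi,\zeta)\phi(x(\zeta)-x(\xi))-\partial_tx(\xi)\bigr).
\]
Here $\iint\Psi=\Var(x)+\beta\|w\|_2^2$. Also, $\overline X(T)-\overline x(T)$ has expectation zero and is $O(1/N)$. By \eqref{eq:quad2}, the first line has expectation $J[x,w]+O(N^{-2})$.

In the second line, $u_{ij}\ne W_{ij}$ only if $0<W_{ij}<\Lambda$. For such entries, \eqref{eq:formula} gives $\Gamma(X,Q,W)_{ij}=2\beta\lambda(t,\xi_i)$. Therefore
\[
\langle\Gamma,u-W\rangle=-\frac{2\beta}N\sum_i\lambda(t,\xi_i)\varepsilon_i=-\frac{2\beta}{N^2}\sum_{i,j}\lambda(t,\xi_i)\bigl(w(t,\xi_i,\xi_j)-1\bigr).
\]
Since $\iint\lambda(w-1)=0$, this has expectation $O(N^{-2})$ by \eqref{eq:quad2}. Finally,
\[
\mathbb E\langle Q(0),\delta(0)\rangle=\langle p(0),P_Nx_0-x_0\rangle=\langle p(0)-P_Np(0),P_Nx_0-x_0\rangle ,
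\]
which is at most $h\V(p(0))/N\le Ch/N$ by \eqref{eq:Omega} and \eqref{eq:regxp}.

Altogether, for $R\ge R_1$,
\[
A_N^R(P_Nx_0)\le\mathbb E\,J[z,u]\le A^\infty(x_0)+C\eta^2\le A^R(x_0)+C\eta^2 .\qedhere
\]
\end{proof}

\section{Appendix: Sharpness of the First-Order Rate}

In the following example every dyadic grid with $N\ge2$ resolves the initial datum exactly, so the whole error comes from the control. The cap $\Lambda=3$ rewards splitting the population at the label $1/3$, which no dyadic grid can do. The example shows that the order $1/N$ in Theorem \ref{thm:main} is sharp, and that \eqref{eq:slack} cannot be dropped from Theorem \ref{thm:second}.

\begin{proposition}\label{prop:sharp}
Let $\Lambda=3$, $T=8$ and $\beta,\gamma\ge0$. There are $D>0$ and $\phi\in C_c^\infty(\Rbb)$ such that, for $x_0=D\one_{[1/2,1]}$ and $\xtar=D/2$,
\[
A_N^\infty(x_0)-A^\infty(x_0)\ge1/N\qquad\text{for all dyadic }N\ge2 .
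\]
If $\beta>0$, the same bound holds for $A_N^R(x_0)-A^R(x_0)$ for all sufficiently large finite $R$, with a threshold independent of $N$.
\end{proposition}

\begin{proof}
Let $\ell=9e^8$ and $D\ge10\ell$. Choose $\phi\in C_c^\infty(\Rbb)$ with
\[
\phi(z)=\begin{cases}0,&|z|\le2\ell,\\ 1,&|z-D|\le2\ell,\\ z+D-\ell,&|z+D|\le2\ell.\end{cases}
\]
In this proof, constants $C$ depend only on $\beta$ and $\gamma$. In particular they do not depend on $D$.

\medskip
\noindent\textbf{The dynamics.} Put $E=[0,\frac12)$. Given a control $w$, let $a$ solve the affine system with $a(0)=0$ and
\begin{equation}\label{eq:model}
\partial_ta(\xi)=\begin{cases}\int_{I\setminus E}w(\xi,\zeta)\,d\zeta,&\xi\in E,\\[2pt] \int_Ew(\xi,\zeta)\bigl(a(\zeta)-a(\xi)-\ell\bigr)d\zeta,&\xi\notin E.\end{cases}
\end{equation}
On $E$ we have $0\le\partial_ta\le1$, so $0\le a\le8$. For $\xi\notin E$, the function $b=a(\cdot,\xi)+\ell$ satisfies $-sb\le\dot b\le s(8-b)$ with $s=\int_Ew\,d\zeta\in[0,1]$. Hence $9=\ell e^{-8}\le b\le\ell$. All differences $a(\zeta)-a(\xi)$ thus lie in $[-2\ell,2\ell]$, so $x=x_0+a$ is the solution of \eqref{eq:dyn}. Moreover $\overline x-\xtar=\overline a$, and
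\begin{equation}\label{eq:varD}
\Var(x)=\frac{D^2}4+D\Bigl(\int_{I\setminus E}a-\int_Ea\Bigr)+\Var(a).
\end{equation}

Now let $(x,w)$ attain $A_N^\infty(x_0)$ and have nondecreasing states, as in Corollary \ref{cor:finite}. For $\xi\notin E$, the function
\[
k_\xi(\zeta)=\bigl(a(\zeta)-a(\xi)-\ell\bigr)\one_E(\zeta)
\]
is negative and nondecreasing on $E$. It is therefore nondecreasing on all of $I$.

\medskip
\noindent\textbf{A continuum competitor.} The point $1/3$ cuts its cell into a left part $H_-$ and a right part $H_+$. Both lie in $E$ and have length at least $1/(3N)$. We define a control $\tilde w$ by making two changes to $w$.

First, for $t\le1$, the rows with $\xi\in H_-$ become $2\one_E$, and those with $\xi\in H_+$ become $2\one_{I\setminus E}$.

Second, for all $t$ and all $\xi\notin E$, we reset the row $\omega=w(t,\xi,\cdot)$ to $3$ on $H_-$ and to $0$ on $H_+$, and then restore its mass. If the mass exceeds $1$, we multiply the part on $(\frac13,1]$ by a constant in $[0,1]$. If it is below $1$, we replace the part on $[0,\frac13)$ by a convex combination of itself and the constant $3$. Both corrections are possible because $3\one_{[0,1/3)}$ has mass $1$. The new row $\tilde\omega$ still equals $3$ on $H_-$ and $0$ on $H_+$, and
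\[
\tilde\omega\ge\omega\ \text{ on }[0,\tfrac13),\qquad\tilde\omega\le\omega\ \text{ on }(\tfrac13,1],\qquad\|\tilde\omega-\omega\|_1\le6/N .
\]
In particular $\|\tilde w(t)-w(t)\|_1\le C/N$. Since $k_\xi$ is nondecreasing with values in $[-\ell,0]$,
\begin{equation}\label{eq:sign}
0\le\int_I(\omega-\tilde\omega)\bigl(k_\xi-k_\xi(\tfrac13)\bigr)d\zeta=\int_I(\omega-\tilde\omega)\,k_\xi\,d\zeta\le\frac{6\ell}N .
\end{equation}

\medskip
\noindent\textbf{The gain.} Let $\tilde a$ solve \eqref{eq:model} with control $\tilde w$. Put $d=a-\tilde a$ and $\theta=a(1,\frac13)\in[0,1]$. On $H_-$ we have $0\le d\le\theta$, with $d=\theta$ for $t\ge1$. On $H_+$ we have $-1\le d\le0$, with $d=\theta-1$ for $t\ge1$. On the rest of $E$, $d=0$. For $\xi\notin E$,
\[
\partial_td(\xi)=\int_I(\omega-\tilde\omega)\,k_\xi\,d\zeta+3\int_{H_-}d(\zeta)\,d\zeta-d(\xi)\int_E\tilde\omega\,d\zeta .
\]
The last integral lies in $[0,1]$. By \eqref{eq:sign} and variation of constants, $0\le d(t,\xi)\le C/N$, and $d(t,\xi)\ge3\theta|H_-|(1-e^{1-t})$ for $t\ge1$. As $\int_1^8(1-e^{1-t})\,dt\ge6$ and $|I\setminus E|=\frac12$, we obtain
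\[
\int_0^8\Bigl(\int_{I\setminus E}d-\int_Ed\Bigr)dt\ge9\theta|H_-|-8\theta|H_-|+7(1-\theta)|H_+|\ge\frac1{3N}.
\]
We also have $\|d(t)\|_1\le C/N$. So the terms $\Var(a)$, $\beta\|w\|_2^2$ and $\gamma\,\overline a(T)^2$ change by at most $C/N$. By \eqref{eq:varD},
\[
A_N^\infty(x_0)-A^\infty(x_0)\ge J[x,w]-J[x_0+\tilde a,\tilde w]\ge\frac{D/3-C}N ,
\]
and it suffices to take $D\ge3(C+1)$.

If $\beta>0$, Theorem \ref{thm:second}(i) gives $A^R(x_0)=A^\infty(x_0)$ for $R\ge R_0$. Since $A_N^R\ge A_N^\infty$, the bound carries over to these $R$.
\end{proof}

\end{document}
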